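# Half of the First-Best in Contextual Brokerage Is Exactly as Hard as Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A broker repeatedly posts a price to two traders, each of whom may buy or sell. Their valuations are independent, and their common mean, the market value, is an unknown function of a context. Half of the first-best gain from trade is the most that a posted price can guarantee. Existing algorithms approach this guarantee by estimating market values. They assume bounded densities, and they explore when valuations are hidden. We show that estimation is unnecessary, and we determine the minimax cumulative shortfall from half of the first-best for general classes of market values. For valuations in $[0,1]$ and every star-shaped class, the shortfall equals the minimax regret of online square-loss regression, up to universal constants. For valuations that are merely integrable, the market value cannot be estimated at all. Yet, for every class, the shortfall is within a factor $4$ of the sequential Rademacher complexity, and equals it exactly for deterministic brokers. The optimal brokers are deterministic, never explore, and observe only the excess demand. The method extends to any number of traders. For two traders with different means, it earns one third of the first-best, which is optimal.

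## 1 INTRODUCTION

In repeated brokerage, a broker posts a price to traders who have no fixed role. Each buys if the price is below her valuation and sells otherwise. The model describes over-the-counter markets (Bolić et al., 2024). In its contextual version, the valuations are independent and share a mean, the *market value*, which is an unknown function of an observed context.

Bachoc, Cesari and Colomboni (2025a) found the optimal regret for Lipschitz market values. They also connected the problem to the *first-best*, the gain from trade obtained when no beneficial trade is missed. Posting the market value earns at least half of the first-best, and no price guarantees more. Their algorithms therefore earn half of the first-best, up to their regret.

This route goes through estimating the market value, and it inherits the costs of estimation. The bounds grow with the densities of the valuations and deteriorate with their tails. When valuations are hidden, the broker must also post bad prices in order to learn.

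We ask when half of the first-best can be learned, and at what cost. None of the costs above is intrinsic. A broker who adjusts her price to the excess demand, as in Walras's tâtonnement, faces a problem equivalent to online prediction with full information.

### 1.1 Formal setting

Let $\mathcal X$ be a context space and $\mathcal F$ a known class of functions $\mathcal X\to[0,1]$. The environment fixes an unknown $f\in\mathcal F$.

> **Online Protocol: Contextual Brokerage.** For $t=1,\dots,T$:
> 1. The environment selects a context $x_t$ and two laws with mean $\mu_t:=f(x_t)$.
> 2. The broker observes $x_t$ and posts $P_t\in[0,1]$.
> 3. Valuations $V_t,W_t$ are drawn independently from the two laws.
> 4. The gain from trade is $g(P_t,V_t,W_t)$, where $g(p,v,w):=|v-w|\,\mathbb I\{v\wedge w\le p\le v\vee w\}$.
> 5. The broker observes the two bits $\mathbb I\{P_t\le V_t\}$ and $\mathbb I\{P_t\le W_t\}$.

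Step 5 is *limited feedback*. Under *full feedback*, the broker sees $V_t$ and $W_t$ instead. The first-best of round $t$ is $|V_t-W_t|$, and we define the *shortfall*
$$S_T:=\mathbb E\sum_{t=1}^T\Big(\tfrac12|V_t-W_t|-g(P_t,V_t,W_t)\Big).$$
Its minimax value over randomized brokers with limited feedback is $S_T^{\rm bd}(\mathcal F)$ when valuations lie in $[0,1]$. It is $S_T^{\rm int}(\mathcal F)$ when they are real-valued and integrable.

We compare these values with two standard quantities. In online regression, a deterministic forecaster sees $x_t$, predicts $\hat y_t\in\mathbb R$, and then sees an arbitrary label $y_t\in[0,1]$. The minimax regret is
$$\mathrm{Reg}_T(\mathcal F):=\inf_{\text{forecaster}}\ \sup_{(x_t,y_t)_{t\le T}}\ \sup_{f\in\mathcal F}\ \sum_{t=1}^T\big[(y_t-\hat y_t)^2-(y_t-f(x_t))^2\big].$$
The sequential Rademacher complexity is
$$\mathrm{Rad}_T(\mathcal F):=\sup_{\mathbf x}\ \mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^T\xi_t\,f\big(\mathbf x_t(\xi_1,\dots,\xi_{t-1})\big),$$
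where the $\xi_t$ are independent uniform signs and $\mathbf x$ ranges over $\mathcal X$-valued binary trees. As usual, suprema and strategies are assumed measurable.

For $\alpha\in(0,1]$, let $\mathcal F_\alpha:=\{\frac12+\alpha(f-\frac12):f\in\mathcal F\}$. We call $\mathcal F$ *star-shaped* if $\mathcal F_\alpha\subseteq\mathcal F$ for all such $\alpha$. Every convex class containing the constant $\frac12$ is star-shaped, including the Lipschitz class.

**Discussion on modeling assumptions.** The two laws may differ from each other, have atoms, and change in every round. The environment may choose them, and the contexts, using the past and its own randomness. The model of Bachoc et al. (2025a) is the special case of Lipschitz functions on $[0,1)^d$, with laws on $[0,1]$ that are fixed in advance and have densities at most $M$.

**Discussion on the benchmark.** Half of the first-best is a weaker benchmark than the best sequence of prices, and we do not improve the known regret rates against the latter, which are tight. Without a density bound, however, that regret is linear even with full feedback and known market values (Bachoc et al., 2025b, Theorem 5.2). The constant $\frac12$ cannot be raised (Bachoc et al., 2025a, Theorem 6).

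### 1.2 Our contributions

1. For bounded valuations, we reduce brokerage to online regression through the SqTat algorithm (Theorem 1).
2. We give a converse reduction that turns any broker into a regression forecaster (Theorem 2). Hence there is a universal $c>0$ such that, for every star-shaped class and every $T$,
$$c\,\mathrm{Reg}_T(\mathcal F)\le S_T^{\rm bd}(\mathcal F)\le\tfrac92\,\mathrm{Reg}_T(\mathcal F).$$
3. For integrable valuations, we introduce the LinTat algorithm and prove that, for every class and every $T$,
$$\tfrac14\,\mathrm{Rad}_T(\mathcal F)\le S_T^{\rm int}(\mathcal F)\le\mathrm{Rad}_T(\mathcal F)$$
(Theorems 3 and 4). The upper bound is the exact value for deterministic brokers, and the lower bounds hold even with full feedback. So half of the first-best is learnable if and only if $\mathcal F$ is online learnable.
4. We earn half of the first-best with one price and any number of traders (Theorem 5). For two traders with different means, we earn one third, which is optimal (Theorem 6).

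Known values of $\mathrm{Reg}_T$ and $\mathrm{Rad}_T$ (Vovk, 2001; Rakhlin and Sridharan, 2014; Rakhlin et al., 2015) then give the following rates. Constants in the Lipschitz rows depend on $d$.

| Market values | Bounded valuations | Integrable valuations |
|---|---|---|
| $N$ functions | $O(\log N)$ | $O(\sqrt{T\log N})$ |
| Linear on the simplex of $\mathbb R^d$, $T\ge 2d^2$ | $\Theta(d\log T)$ | $\Theta(\sqrt{dT})$ |
| Lipschitz, $d=1$ | $\Theta(T^{1/3})$ | $\Theta(\sqrt T)$ |
| Lipschitz, $d=2$ | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(\sqrt T)$ |
| Lipschitz, $d\ge3$ | $\Theta(T^{1-1/d})$ | $\Theta(T^{1-1/d})$ |

The earlier bounds with limited feedback were $O(\sqrt{MdT\log T})$ for linear and $O(MT^{(d+2)/(d+4)})$ for Lipschitz market values. Both are vacuous without a density bound $M$. When such a bound holds, the shortfall of SqTat is bounded above uniformly in $T$ for every class in the table.

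### 1.3 Related work

Regret minimization in bilateral trade began with Cesa-Bianchi et al. (2021), and brokerage was introduced by Bolić et al. (2024). The closest works are those of Bachoc et al. (2025a,b) on Lipschitz and linear market values. Inequality (1) below rearranges their formula for the expected gain from trade. The proof of their approximation theorem already passes through the market-clearing price.

Zhao (2026) treats heavy tails under full feedback, bounded densities and a bounded moment of order $q\in(1,2)$. His regret rates become linear as $q\to1$. Cosson et al. (2026) and Coccia et al. (2026) study contextual trade with fixed roles and noiseless valuations. Approximate regret against non-contextual benchmarks is studied by Azar et al. (2022) and Ma et al. (2026).

For known distributions, McAfee (2008) showed that a price between ordered medians earns half of the first-best, and Kang and Vondrák (2019) studied identical distributions. Correa et al. (2023) showed that, with interchangeable roles, one of the two medians always earns a constant fraction. In our model the medians change arbitrarily and cannot be predicted.

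Several of our tools are standard. The linear forecaster is the relaxation of Rakhlin et al. (2012). Choosing predictions so that errors are uncorrelated with test functions is the idea of defensive forecasting (Vovk et al., 2005). Foster and Rakhlin (2020) reduce contextual bandits to online regression, although their reduction explores. Our converse uses exponential weights (Cesa-Bianchi and Lugosi, 2006).

### 1.4 Techniques and challenges

Let $Z_t$ be $+1$ if both traders want to buy, $-1$ if both want to sell, and $0$ otherwise. The expected shortfall of a round is at most the expectation of $(\mu_t-P_t)Z_t$. The broker therefore does not need $P_t$ to be close to $\mu_t$. She needs her pricing error to be uncorrelated with the excess demand, which she observes. This is online linear prediction. For bounded valuations, independence yields a further term $-\frac12(\mu_t-P_t)^2$, which turns the linear problem into regression.

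The lower bounds face two obstacles. First, a randomized broker does not reveal where the environment should place the valuations. We build the valuations from the law of her price, so that she pays for its spread.

Second, bounded valuations cannot hide their mean from a broker who explores. For a general class, any leak about $f$ may reveal the future of the sequence. We mask the mean with samples from the broker's own price distribution, so that the leak is paid for by her shortfall. A forecaster then simulates the broker on feedback that does not depend on $f$, and aggregates the simulations with exponential weights.

## 2 BOUNDED VALUATIONS

Throughout this section, valuations lie in $[0,1]$, except in Lemma 1, which is general.

### 2.1 SqTat and shortfall upper bound

Let $s(p,v):=2\,\mathbb I\{p\le v\}-1$, and let $z(p,v,w):=\frac12\big(s(p,v)+s(p,w)\big)$ be the excess demand. The broker observes $Z_t:=z(P_t,V_t,W_t)$. Define also
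$$\rho(p,v,w):=\tfrac12\big(|v-p|+|w-p|-|v-w|\big),\qquad \ell_m(p,v):=\tfrac12\big(|v-m|-(v-m)s(p,v)\big).$$
Both are nonnegative, and $\rho(p,v,w)$ is the distance from $p$ to $[v\wedge w,v\vee w]$.

**Lemma 1.** *Let $V,W$ be independent and integrable, with mean $\mu$. For every $p$,*
$$\mathbb E\big[\tfrac12|V-W|-g(p,V,W)\big]\le\mathbb E\big[(\mu-p)z(p,V,W)-\rho(p,V,W)\big],\tag{1}$$
*with equality if $p$ is an atom of neither law. Moreover, for all real $\mu,m,p,v,w$,*
$$(\mu-p)z(p,v,w)-\rho(p,v,w)=(\mu-m)z(p,v,w)+\ell_m(p,v)+\ell_m(p,w)-\rho(m,v,w).\tag{2}$$

*Proof.* We have $g(p,v,w)\ge\frac12(v-w)\big(s(p,v)-s(p,w)\big)$, with equality if $p\notin\{v,w\}$. Since $|v-p|=(v-p)s(p,v)$, the right side equals
$$\tfrac12|v-w|+\rho(p,v,w)-\tfrac12\big[(v-p)s(p,w)+(w-p)s(p,v)\big].$$
Taking expectations and using independence gives (1). For (2), average the identity $(m-p)s(p,v)-|v-p|+|v-m|=2\ell_m(p,v)$ with the same identity for $w$. ∎

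Our first algorithm wraps an arbitrary regression forecaster.

> **Algorithm 1: SqTat (square-loss tâtonnement).** For $t=1,\dots,T$:
> 1. Pass $x_t$ to the forecaster and receive $\hat y_t$.
> 2. Post the projection $P_t$ of $3\hat y_t-1$ onto $[0,1]$.
> 3. Observe $Z_t$. Set $Z_t':=Z_t\wedge0$ if $P_t=1$, and $Z_t':=Z_t$ otherwise.
> 4. Give the forecaster the label $y_t:=(1+P_t+Z_t')/3$.

Up to scaling, the label is the current price pushed in the direction of the excess demand. It is not an unbiased estimate of the market value.

**Theorem 1.** *If the forecaster has regret at most $R$ against $\mathcal F_{1/3}$ on every sequence, then SqTat satisfies*
$$S_T\le\tfrac92R.$$
*If all valuation laws also have densities at most $M$, then $S_T\le\frac92R-\frac{T}{32M^2}$.*

The complete proof is in Appendix A.

*Proof sketch.* On $[0,1]$ we have $\rho(p,v,w)\ge\big((v-p)(w-p)\big)^+$. By independence and (1), a round costs at most $(\mu_t-P_t)Z_t-\frac12(\mu_t-P_t)^2$ in expectation. This is half of the square-loss regret on the label $P_t+Z_t$. ∎

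The proof uses only the regret against the true function. So SqTat also has shortfall $O(d\log T)$ in the linear model of Bachoc et al. (2025b), using the forecaster of Vovk (2001) on the features $(1,x_t)$.

### 2.2 Shortfall lower bound: SqTat is optimal

Neither randomization nor exploration improves on SqTat by more than a constant factor.

**Theorem 2.** *Let $\kappa:=10^{-8}$. For every class $\mathcal F$ and every $T$,*
$$S_T^{\rm bd}(\mathcal F_{2\kappa})\ge800\kappa^2\,\mathrm{Reg}_T(\mathcal F).$$
*Consequently, every star-shaped class satisfies*
$$800\kappa^2\,\mathrm{Reg}_T(\mathcal F)\le S_T^{\rm bd}(\mathcal F)\le\tfrac92\,\mathrm{Reg}_T(\mathcal F).$$

The complete proof is in Appendix B. We have not optimized the constant.

*Proof sketch.* Shrink the regression problem to a short interval around $\frac12$, and read the median $m$ of the broker's price as a forecast. Given a label $y$, build a valuation law with expected excess demand proportional to $y-m$. Then move a little mass to the end of its support, so that its mean becomes $\mu$. The resulting shortfall dominates the regret $(y-m)^2-(y-\mu)^2$ plus the divergence that the move creates in the feedback. Exponential weights over simulated brokers turn this into a regret bound. ∎

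The equivalence needs some hypothesis on the class. If market values lie in $\{0,1\}$, bounded valuations are deterministic and there is nothing to trade.

## 3 INTEGRABLE VALUATIONS

We now assume only that valuations have a finite mean. Rare outliers can then move the mean without appearing in the data, so no estimator has a nontrivial uniform guarantee (Bahadur and Savage, 1956).

### 3.1 LinTat and shortfall upper bound

A *linear forecaster* sees $x_t$, outputs $a_t\in[0,1]$, and receives a signal $z_t\in[-1,1]$. Appendix C recalls a deterministic one, which we call the *Rademacher forecaster*, that guarantees on every sequence
$$\sup_{f\in\mathcal F}\sum_{t=1}^Tz_t\big(f(x_t)-a_t\big)\le\mathrm{Rad}_T(\mathcal F).\tag{3}$$

> **Algorithm 2: LinTat (linear tâtonnement).** For $t=1,\dots,T$:
> 1. Post the output $P_t$ of the Rademacher forecaster on $x_t$.
> 2. Give the forecaster the signal $Z_t$.

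Call a price *market-clearing* for a round if its expected excess demand under that round's laws is zero. Such prices need not bear any relation to the contexts.

**Theorem 3.** *For integrable valuations, LinTat satisfies $S_T\le\mathrm{Rad}_T(\mathcal F)$. If the laws are atomless, its regret against an oracle that posts a market-clearing price in every round is also at most $\mathrm{Rad}_T(\mathcal F)$.*

The complete proof is in Appendix C.

*Proof sketch.* By (1) and (3), the broker earns $\frac12\mathbb E\sum_t(|V_t-P_t|+|W_t-P_t|)$, up to $\mathrm{Rad}_T(\mathcal F)$. Whatever the prices are, this sum dominates both benchmarks. ∎

### 3.2 Shortfall lower bound: LinTat is optimal

**Theorem 4.** *For every class $\mathcal F$ and every $T$, every broker has worst-case shortfall at least $\frac14\mathrm{Rad}_T(\mathcal F)$ over integrable valuations. Every deterministic broker has worst-case shortfall at least $\mathrm{Rad}_T(\mathcal F)$. Both bounds hold with full feedback, and with contexts and laws fixed in advance.*

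The complete proof is in Appendix D.

*Proof sketch.* With rare outliers, the observed valuations can be placed anywhere, regardless of their mean. Against a deterministic broker, put both just above or just below her price, at random. Against a randomized broker, put both at her lower quartile, both at her upper quartile, or one at each. The third option cancels what she gains from the spread of her price in the first two. ∎

## 4 MANY TRADERS AND UNEQUAL MEANS

Valuations in this section are independent and integrable.

Suppose first that $n\ge2$ traders with mean $f(x_t)$ arrive in each round. Each declares whether she buys or sells one unit at the posted price, and the long side is rationed uniformly at random. The first-best is the largest total of $|V_i-V_j|$ over a matching of the traders.

**Theorem 5.** *With $n$ traders, a broker who sees only their declarations can earn in expectation half of the total first-best, minus $\frac n2\mathrm{Rad}_T(\mathcal F)$.*

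*Proof.* Fix a price $p$ and a trader $i$, and let $N^+$ and $N^-$ count the buyers and sellers among the others. Trader $i$ is served with probability $q_i^+:=\min\{1,\frac{N^-}{N^++1}\}$ as a buyer, and $q_i^-:=\min\{1,\frac{N^+}{N^-+1}\}$ as a seller. If $N^+\ne N^-$, one of these equals $1$. Otherwise both are at least $\frac12$. Hence $q_i^++q_i^-\ge1$.

Averaged over the rationing, the gain from trade is
$$\sum_i\big[q_i^+(V_i-p)^++q_i^-(p-V_i)^+\big]\ge\frac12\sum_i|V_i-p|-\frac12\sum_i(q_i^--q_i^+)(V_i-p).$$
The sum $\sum_i|V_i-p|$ is at least the first-best. Since $q_i^\pm$ are independent of $V_i$, we may replace $V_i$ by $f(x_t)$ in the expectation of the last sum. Post the outputs of the Rademacher forecaster, give it the signal $\frac1n\sum_i(q_i^--q_i^+)\in[-1,1]$, and apply (3). ∎

We return to two traders and drop the common market value. Now $V_t$ and $W_t$ have means $f(x_t)$ and $f'(x_t)$, for two unknown functions $f,f'\in\mathcal F$.

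> **Algorithm 3: TwoTat.** Run one Rademacher forecaster per trader. For $t=1,\dots,T$:
> 1. Let $a_t\le b_t$ be their sorted outputs on $x_t$.
> 2. Post $a_t$, $b_t$, or a uniform point of $[a_t,b_t]$, each with probability $\frac13$.
> 3. Give each forecaster the signal $\frac32(B-c)$. Here $B$ is the feedback bit of the *other* trader, $c=\frac13$ for the forecaster that output $a_t$, and $c=\frac23$ for the one that output $b_t$.

**Theorem 6.** *TwoTat satisfies*
$$\mathbb E\sum_{t=1}^Tg(P_t,V_t,W_t)\ge\frac13\,\mathbb E\sum_{t=1}^T|V_t-W_t|-\frac43\,\mathrm{Rad}_T(\mathcal F).$$
*No posted price guarantees a fraction above $\frac13$, even for known laws on $[0,1]$.*

The complete proof is in Appendix E.

*Proof sketch.* A pointwise inequality bounds the deficit from $\frac13|v-w|$ by two terms. Each is linear in one valuation, with a coefficient that depends only on the other. Independence replaces that valuation by its mean, and (3) applies. ∎

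## 5 CONCLUSIONS AND FUTURE WORK

Earning half of the first-best in contextual brokerage does not require learning market values. The problem is equivalent to online regression for bounded valuations and star-shaped classes, and to online linear prediction for integrable valuations and all classes. In both cases the excess demand suffices as feedback.

Several questions remain. The proof of Theorem 2 uses limited feedback and laws that adapt to the broker's past, so bounded valuations may admit better rates with full feedback or with laws fixed in advance. We also do not know whether the additive terms in Theorems 5 and 6 are optimal, or which rates hold between a finite mean and a bounded support.

## A PROOF OF THEOREM 1

Let $p,v,w\in[0,1]$. If $v$ and $w$ lie on the same side of $p$, then $\rho(p,v,w)=|v-p|\wedge|w-p|\ge|v-p||w-p|$. So in all cases
$$\rho(p,v,w)\ge\big((v-p)(w-p)\big)^+=\tfrac12(v-p)(w-p)+\tfrac12|v-p||w-p|.$$
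Condition on the past, on the laws of round $t$, and on $P_t$. Then (1) and independence give
$$S_T\le\mathbb E\sum_t\Big[(\mu_t-P_t)Z_t-\tfrac12(\mu_t-P_t)^2\Big]-\frac12\,\mathbb E\sum_t|V_t-P_t||W_t-P_t|.\tag{4}$$

Since $\mu_t\le1$, we have $(\mu_t-P_t)Z_t\le(\mu_t-P_t)Z_t'$. Put $Y_t:=P_t+Z_t'=3y_t-1$. The bracket in (4) is then at most $\frac12\big[(Y_t-P_t)^2-(Y_t-\mu_t)^2\big]$.

The projection does not increase the distance to $Y_t$. Indeed, if $3\hat y_t-1>1$, then $P_t=1$ and $Y_t\le1$. If $3\hat y_t-1<0$, then $P_t=0$, both traders buy, and $Y_t=1$. Thus $(Y_t-P_t)^2\le9(y_t-\hat y_t)^2$, and the bracket is at most
$$\frac92\Big[(y_t-\hat y_t)^2-\Big(y_t-\frac{1+f(x_t)}3\Big)^2\Big].$$
Since $y_t\in[0,1]$ and $(1+f)/3\in\mathcal F_{1/3}$, these terms sum to at most $\frac92R$.

If $V$ has density at most $M$, then $\mathbb E|V-p|\ge\int_0^\infty(1-2Mr)^+\,dr=\frac1{4M}$ for every $p$. By independence, the last term of (4) is then at most $-T/(32M^2)$. ∎

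## B PROOF OF THEOREM 2

Let $J:=[\frac12-\kappa,\frac12+\kappa]$ and $J':=[\frac12-2\kappa,\frac12+2\kappa]$. Fix $\iota\in(0,\kappa]$. A perturbation $h\in(0,\iota)$ will serve to avoid ties. The notation $O(\iota)$ hides only universal constants.

**Lemma 2.** *For every law $\pi$ on $[0,1]$, all $y,\mu\in J$, and all $h\in(0,\iota)$ outside a countable set that depends only on $\pi$, there exist:*

- *a point $m\in J'$, depending only on $\pi$;*
- *reference laws $K(\cdot\mid p)$ on $\{0,1\}^2$, for $p\in[0,1]$, depending only on $(\pi,y,h)$;*
- *two laws on $[0,1]$ with mean $\mu$,*

*with the following property. Draw $P\sim\pi$ and $V,W$ from the two laws, independently. Let $\mathsf s:=\mathbb E[\frac12|V-W|-g(P,V,W)]$. Let $\mathsf k$ be the expectation over $P$ of the Kullback–Leibler divergence of the conditional law of the feedback bits from $K(\cdot\mid P)$. Then*
$$(y-m)^2-(y-\mu)^2+32\kappa^2\,\mathsf k\le\frac{\mathsf s}{200}+O(\iota).\tag{5}$$

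The key point is that $m$ and $K$ do not depend on $\mu$. The construction is explicit, and measurable in its arguments.

### B.1 From a broker to a forecaster

Take a broker whose shortfall is at most $S$ in every bounded environment for $\mathcal F_{2\kappa}$. Write $\pi_t$ for the law of her price given the contexts so far and her past prices and feedback. Any internal randomization can be expressed in this form. Let $m_t$ be the point that Lemma 2 assigns to $\pi_t$.

Fix a sequence $(x_t,y_t)_{t\le T}$ with labels in $J$, and fix $f\in\mathcal F_{2\kappa}$. We define two laws for the sequence of perturbations, prices and feedback bits. Under both, round $t$ draws $h_t$ uniformly from $(0,\iota)$ and $P_t$ from $\pi_t$, independently.

- Under $\mathbb P$, the bits come from the valuation laws of Lemma 2 for $(\pi_t,y_t,f(x_t),h_t)$. This is an admissible environment, so its shortfall is at most $S$.
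- Under $\mathbb Q$, the bits are drawn from the reference law for $(\pi_t,y_t,h_t)$. This law does not depend on $f$.

Let $\eta:=1/(32\kappa^2)$ and $\Lambda_t:=\sum_{r\le t}(y_r-m_r)^2$. Sum (5) over the rounds and take expectations under $\mathbb P$. By the chain rule for the divergence,
$$\mathbb E_{\mathbb P}\Lambda_T+\frac1\eta\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\sum_t(y_t-f(x_t))^2+\frac S{200}+O(T\iota).\tag{6}$$

Define the forecast
$$\hat y_t:=\frac{\mathbb E_{\mathbb Q}[m_te^{-\eta\Lambda_{t-1}}]}{\mathbb E_{\mathbb Q}[e^{-\eta\Lambda_{t-1}}]}.$$
It is a deterministic function of $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$. The map $m\mapsto e^{-\eta(y-m)^2}$ is concave where $|y-m|\le4\kappa$, and $|y_t-m_t|\le3\kappa$. Jensen's inequality gives
$$e^{-\eta(y_t-\hat y_t)^2}\ge\frac{\mathbb E_{\mathbb Q}e^{-\eta\Lambda_t}}{\mathbb E_{\mathbb Q}e^{-\eta\Lambda_{t-1}}}.$$
Multiplying over $t$ and applying the Gibbs variational inequality, we get
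$$\sum_t(y_t-\hat y_t)^2\le-\frac1\eta\ln\mathbb E_{\mathbb Q}e^{-\eta\Lambda_T}\le\mathbb E_{\mathbb P}\Lambda_T+\frac1\eta\mathrm{KL}(\mathbb P\,\|\,\mathbb Q).$$

By (6), this forecaster has regret at most $S/200+O(T\iota)$ against $\mathcal F_{2\kappa}$, on every sequence with labels in $J$. Map $J$ affinely onto $[0,1]$ and let $\iota\to0$. This gives $(2\kappa)^2\,\mathrm{Reg}_T(\mathcal F)\le S/200$, the first claim. The second follows from Theorem 1 and the inclusions $\mathcal F_{2\kappa},\mathcal F_{1/3}\subseteq\mathcal F$. ∎

### B.2 Proof of Lemma 2

**Case 1: $\pi(J')<\frac{47}{48}$.** Take $m:=\frac12$ and $K(\cdot\mid p)$ uniform, so that $\mathsf k\le\ln4$. The left side of (5) is then at most $46\kappa^2$.

Let $V$ be uniform on $\{\mu-\kappa,\mu+\kappa\}$ and $W$ uniform on $[\mu-\iota,\mu+\iota]$. Then $\mathbb E|V-W|=\kappa$. A price outside $J'$ never trades. Any other price trades with probability at most $\frac12$, and a trade gains at most $\kappa+\iota$. Hence $\mathsf s\ge\kappa/96-\iota$. Since $46\kappa^2\le\kappa/19200$, inequality (5) holds.

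**Case 2: $\pi(J')\ge\frac{47}{48}$.** Let $m\in J'$ be the smallest median of $\pi$. Put $\Delta:=\mu-m$ and $\varepsilon:=1/2000$. Let $A$ be the projection of $P$ onto $[\frac14,\frac34]$, and let $B$ be an independent copy of $A$. For $r\ge0$, define $\gamma_\pm(r):=\Pr(\pm(B-m)>r)$, and set
$$\Gamma:=\mathbb E|B-m|=\int_0^\infty(\gamma_++\gamma_-),\qquad D:=\mathbb E\rho(m,A,B)=\int_0^\infty(\gamma_+^2+\gamma_-^2).$$
We have $\Gamma\le4\kappa+\frac1{96}\le\frac1{90}$. The supports of $\gamma_+$ and $\gamma_-$ have total length at most $\frac12$, so $\Gamma^2\le D/2$ by Cauchy–Schwarz.

We exclude the countably many $h$ for which $P$ or $A$ equals one of $B\pm h$, $m\pm h$, $\frac14-h$, $\frac34+h$ with positive probability.

*Step 1: the reference law.* Let $\sigma$ be the law of $B\pm h$ with a uniform sign, and let
$$\begin{aligned}\nu_+&:=2\varepsilon\sigma+\varepsilon\,\mathrm{Law}\big((B\vee m)+h\big)+(1-3\varepsilon)\,\delta_{m+h},\\ \nu_-&:=2\varepsilon\sigma+\varepsilon\,\mathrm{Law}\big((B\wedge m)-h\big)+(1-3\varepsilon)\,\delta_{m-h}.\end{aligned}$$
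For a law $\nu$, write $\bar z(\nu):=\mathbb E\,s(P,V)$ with $V\sim\nu$ independent of $P$. Replacing $P$ by $A$ changes this quantity by at most $\frac1{24}$.

With $A$ in place of $P$, the law $\sigma$ gives $0$, by symmetry. The law of $(B\vee m)+h$ gives at least $\frac14$, because $\gamma_+(0)\le\frac12$ implies
$$\Pr(A>B\vee m)\le\gamma_+(0)-\tfrac12\gamma_+(0)^2\le\tfrac38.$$
Also $\bar z(\delta_{m+h})\ge0$, since $m$ is a median. Therefore $\bar z(\nu_+)\ge\varepsilon(\frac14-\frac3{24})=\varepsilon/8$. In the same way, $\bar z(\nu_-)\le-\varepsilon/8$.

Since $400|y-m|\le1200\kappa\le\varepsilon/8$, there is a mixture $\nu_0$ of $\nu_+$ and $\nu_-$ with
$$\bar z(\nu_0)=400(y-m).$$
Let $K(\cdot\mid p)$ be the law of the feedback at price $p$ when both valuations are drawn independently from $\nu_0$. By construction, for $r\ge0$,
$$\nu_0\{v:\pm(v-m)>r+\iota\}\le3\varepsilon\gamma_\pm(r),\qquad\int|v-m|\,d\nu_0(v)\le3\varepsilon\Gamma+\iota.\tag{7}$$

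*Step 2: correcting the mean.* Suppose that the mean of $\nu_0$ is at most $\mu$. The opposite case is treated at the end. For $u\in[0,1]$, obtain $\sigma_u$ by moving the top mass $u$ of $\sigma$ to the point $\frac34+h$. That is,
$$\sigma_u[p,1]=\max\{u,\sigma[p,1]\}\quad\text{for }p\le\tfrac34+h,$$
and both $\sigma_u$ and $\sigma$ vanish above that point. Set $\nu:=\nu_0+\varepsilon(\sigma_u-\sigma)$ and $\theta:=\varepsilon u$. Then
$$\nu=\theta\,\delta_{3/4+h}+\nu'\quad\text{for a measure }\nu'\text{ with }\varepsilon\sigma\le\nu'\le\nu_0.\tag{8}$$

The mean of $\nu$ is continuous in $u$. By (7) and (8), it is at least $m+\theta/5-3\varepsilon\Gamma-\iota$. At $u=1$ this is at least $m+\varepsilon/6-\iota$, which exceeds $\mu$. Choose the smallest $u$ for which the mean equals $\mu$, and let both traders have law $\nu$. Then $\theta\le5(|\Delta|+3\varepsilon\Gamma+\iota)$, and so
$$\theta^2\le50\Delta^2+225\varepsilon^2D+O(\iota).\tag{9}$$

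*Step 3: the shortfall.* Ties have probability zero, so Lemma 1 gives
$$\mathsf s=\Delta\,\bar z(\nu)+2\,\mathbb E\ell_m(P,V)-\mathbb E\rho(m,V,W).$$
We bound the three terms in turn.

For the first, $|\bar z(\nu)-\bar z(\nu_0)|\le2\theta$ implies
$$\Delta\,\bar z(\nu)\ge400\Delta(y-m)-\Delta^2-\theta^2.$$

For the second, let $E$ be the event that $m<B\le A$ or $A\le B<m$. Exchanging $A$ and $B$ shows that $\mathbb E[|B-m|\,\mathbb I_E]\ge D/2$. On $E$, the point $v$ obtained by shifting $B$ by $h$ in the direction of $m$ satisfies $\ell_m(P,v)\ge|B-m|-\iota$. This shift has probability $\frac12$ under $\sigma$. Since $\nu\ge\varepsilon\sigma$ and $\ell_m\ge0$, we get
$$2\,\mathbb E\ell_m(P,V)\ge\varepsilon D/2-O(\iota).$$

For the third, the point $\frac34+h$ is within $\frac12$ of $m$. So (7), (8) and $(a+b)^2\le2a^2+2b^2$ give
$$\mathbb E\rho(m,V,W)=\int_0^\infty\big(\nu\{v>m+r\}^2+\nu\{v<m-r\}^2\big)\,dr\le18\varepsilon^2D+\theta^2+2\iota.$$

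Combining these bounds and using (9) to control $3\theta^2$, we obtain
$$\mathsf s\ge400\Delta(y-m)-151\Delta^2+\Big(\frac\varepsilon2-693\varepsilon^2\Big)D+\theta^2-O(\iota).$$
The coefficient of $D$ is positive, and $2\Delta(y-m)-\Delta^2=(y-m)^2-(y-\mu)^2$. Hence
$$\mathsf s\ge200\big[(y-m)^2-(y-\mu)^2\big]+\theta^2-O(\iota).\tag{10}$$

*Step 4: the divergence.* Let $\mathrm{kl}$ be the divergence between Bernoulli laws. At price $p$, convexity shows that each of the two bits contributes at most $\varepsilon\,\mathrm{kl}(\sigma_u[p,1],\sigma[p,1])$. This is zero for $p>\frac34+h$.

For $p\le\frac34+h$, the event $P\ge p$ implies $A+h\ge p$, so $\sigma[p,1]\ge\frac12\pi[p,1]$. Since $\mathrm{kl}(u,a)\le u\ln(u/a)$ for $a\le u$,
$$\mathrm{kl}(\sigma_u[p,1],\sigma[p,1])\le u\ln^+\frac{2u}{\pi[p,1]}.$$
Moreover, $\Pr(\pi[P,1]\le r)\le r$ for all $r\ge 0$. Therefore
$$\mathsf k\le2\varepsilon u\int_0^{2u}\ln\frac{2u}r\,dr=4\varepsilon u^2=8000\,\theta^2.$$
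Thus $200\cdot32\kappa^2\,\mathsf k\le\theta^2$, and (5) follows from (10).

Finally, if the mean of $\nu_0$ exceeds $\mu$, move the bottom mass $u$ of $\sigma$ to $\frac14-h$ instead. Steps 2 and 3 are mirrored. Step 4 applies to the probabilities of selling, because $\sigma_u[0,p)=\max\{u,\sigma[0,p)\}$ and $\sigma[0,p)\ge\frac12\pi[0,p]$ for $p>\frac14-h$. ∎

## C PROOF OF THEOREM 3

We first recall the forecaster. Define
$$\Phi_t:=\sup_{\mathbf x}\ \mathbb E\sup_{f\in\mathcal F}\Big[\sum_{r\le t}z_rf(x_r)+\sum_{r=t+1}^T\xi_rf\big(\mathbf x_r(\xi_{t+1},\dots,\xi_{r-1})\big)\Big],$$
so that $\Phi_0=\mathrm{Rad}_T(\mathcal F)$. Given the past and $x_t$, let $\varphi(z)$ be the value of $\Phi_t$ when $z_t=z$. The forecaster outputs $a_t:=\frac12(\varphi(1)-\varphi(-1))$, which lies in $[0,1]$ because every $f$ does.

The function $\varphi$ is convex, so for $z\in[-1,1]$,
$$\varphi(z)-za_t\le\tfrac12\big(\varphi(1)+\varphi(-1)\big)\le\Phi_{t-1}.$$
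The last step joins two trees under the root $x_t$. Telescoping proves (3).

For LinTat, apply (1) conditionally in each round, and then apply (3). This gives
$$\mathbb E\sum_tg(P_t,V_t,W_t)\ge\frac12\,\mathbb E\sum_t\big(|V_t-P_t|+|W_t-P_t|\big)-\mathrm{Rad}_T(\mathcal F).$$
The triangle inequality yields the first claim.

For atomless laws, the convex function $L(p):=\frac12\mathbb E(|V-p|+|W-p|)$ has derivative $-\mathbb Ez(p,V,W)$. A market-clearing price $p^*$ therefore minimizes $L$. By the equality case of (1), it earns exactly $L(p^*)$. The same display thus gives the second claim. ∎

## D PROOF OF THEOREM 4

Fix a broker with full feedback.

**Hiding the mean.** Consider a deterministic sequence $\omega=(x_t,v_t,w_t)_{t\le T}$ with $v_t,w_t\in[-1,2]$. Let $P_t^\omega$ be the broker's prices when she is shown $\omega$, and assume that $P_t^\omega\notin\{v_t,w_t\}$ almost surely. We claim that, for each $f\in\mathcal F$, her worst-case shortfall is at least
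$$\Sigma(\omega,f):=\sum_t\mathbb E\big[(f(x_t)-P_t^\omega)\,z(P_t^\omega,v_t,w_t)-\rho(P_t^\omega,v_t,w_t)\big].$$

To see this, let $V_t$ equal $v_t$ with probability $1-\theta$, and the outlier $v_t+(f(x_t)-v_t)/\theta$ otherwise. Define $W_t$ from $w_t$ in the same way, with all draws independent. Both have mean $f(x_t)$, and absolute mean at most $4$. So the expected shortfall of a round at any fixed price is bounded uniformly in $\theta$.

Fix a price $p\notin\{v_t,w_t\}$. For small $\theta$, inequality (1) is an equality. The distance $\rho(p,V_t,W_t)$ is at most $2$ unless both valuations are outliers. That event has probability $\theta^2$, and on it the distance is $O(1/\theta)$. As $\theta\to0$, the expected shortfall at $p$ therefore tends to $(f(x_t)-p)z(p,v_t,w_t)-\rho(p,v_t,w_t)$.

The law of $P_t$ is within $2T\theta$ of that of $P_t^\omega$ in total variation. Dominated convergence now proves the claim.

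Next, fix $\iota\in(0,1)$. Choose a tree $\mathbf x$ and functions $f_\xi\in\mathcal F$, one for each $\xi\in\{\pm1\}^T$, such that
$$\mathbb E\sum_t\xi_tf_\xi(x_t)\ge\mathrm{Rad}_T(\mathcal F)-\iota,\qquad x_t:=\mathbf x_t(\xi_1,\dots,\xi_{t-1}).$$
It suffices to construct a random $\omega$ for which $\mathbb E\,\Sigma(\omega,f_\xi)$ is large, and then let $\iota\to0$.

**Deterministic brokers.** Set $v_t=w_t:=P_t^\omega+\iota\xi_t$, recursively. The excess demand is $\xi_t$ and the distance is $\iota$. Since $P_t^\omega$ depends only on earlier signs, $\mathbb E[\xi_tP_t^\omega]=0$. Hence
$$\mathbb E\,\Sigma(\omega,f_\xi)\ge\mathrm{Rad}_T(\mathcal F)-(T+1)\iota.$$

**Randomized brokers.** Given the sequence built so far and $x_t$, write $P:=P_t^\omega$. Let $a$ and $b$ be its lower and upper quartiles. Choose $h\in(0,\iota]$ such that none of $a\pm h$, $b\pm h$ is an atom of $P$.

There are laws $\nu_a$ on $\{a\pm h\}$ and $\nu_b$ on $\{b\pm h\}$ such that $\Pr(P<v)=\frac14$ for $v\sim\nu_a$ and $\Pr(P>w)=\frac14$ for $w\sim\nu_b$, with $v,w$ independent of $P$. Toss a fair coin to set $\zeta_t:=\xi_t$ or $\zeta_t:=0$. Then draw $v_t$ and $w_t$ independently, as follows. In each case we use (2) to bound the expected $t$-th term of $\Sigma$, writing $\mu:=f_\xi(x_t)$.

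- If $\zeta_t=-1$, draw both from $\nu_a$. The expected excess demand is $-\frac12$. Taking $m=a$ gives at least $-\frac12(\mu-a)-\iota$.
- If $\zeta_t=+1$, draw both from $\nu_b$. Taking $m=b$ gives at least $\frac12(\mu-b)-\iota$.
- If $\zeta_t=0$, draw $v_t\sim\nu_a$ and $w_t\sim\nu_b$. The expected excess demand is $0$. Take $m=a$ and use $\ell_a(P,w_t)\ge(w_t-a)\,\mathbb I\{P>w_t\}$. This gives at least $\frac14(b-a)-2\iota$.

The term is thus at least $\frac12\zeta_tf_\xi(x_t)+r_t-2\iota$, where $r_t$ equals $\frac a2$, $-\frac b2$ and $\frac{b-a}4$ in the three cases. The quartiles are independent of $\zeta_t$, and the cases have probabilities $\frac14,\frac14,\frac12$. So $\mathbb E\,r_t=0$. Averaging over the coins gives
$$\mathbb E\,\Sigma(\omega,f_\xi)\ge\tfrac14\big(\mathrm{Rad}_T(\mathcal F)-\iota\big)-2T\iota.\qquad∎$$

## E MISSING DETAILS FROM SECTION 4

*Proof of Theorem 6.* Fix a round, with forecasts $a\le b$. By symmetry, suppose that $a$ is the forecast for $V$. Let $H(u):=\Pr(P\le u)$ be the distribution function of the price. It equals $0$ for $u<a$, equals $\frac13(1+\frac{u-a}{b-a})$ for $a\le u<b$, and equals $1$ for $u\ge b$.

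As in Lemma 1, $\mathbb E\,g(P,v,w)\ge(v-w)(H(v)-H(w))$ for all real $v,w$. Define
$$X:=(v-w)\big(H(v)-H(w)\big)+(v-a)\big(H(w)-\tfrac13\big)+(w-b)\big(H(v)-\tfrac23\big).$$
Expanding gives the two identities
$$\begin{aligned}X-\tfrac13(v-w)&=(v-b)\big(H(v)-\tfrac23\big)+(w-a)\big(H(w)-\tfrac13\big),\\ X-\tfrac13(w-v)&=\tfrac23(b-a)-(b-v)H(v)-(w-a)\big(1-H(w)\big).\end{aligned}$$

Both products in the first line are nonnegative. In the second line, $(b-v)H(v)$ is nonpositive unless $v=a+r(b-a)$ with $r\in[0,1)$, in which case it equals $\frac13(b-a)(1-r^2)$. Similarly, $(w-a)(1-H(w))$ is nonpositive or of the form $\frac13(b-a)\,r(2-r)$. Each is at most $\frac13(b-a)$. Hence $X\ge\frac13|v-w|$.

By independence, it follows that
$$\mathbb E\big[\tfrac13|V-W|-g(P,V,W)\big]\le(\mathbb EV-a)\,\mathbb E\big[\mathbb I\{P\le W\}-\tfrac13\big]+(\mathbb EW-b)\,\mathbb E\big[\mathbb I\{P\le V\}-\tfrac23\big].$$
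Each bracket on the right is $\frac23$ times the signal given to the corresponding forecaster, and these signals lie in $[-1,1]$. Summing over rounds and applying (3) to both forecasters gives the bound $\frac43\mathrm{Rad}_T(\mathcal F)$.

For optimality, let $U,U'$ be uniform on $[0,\theta]$. Let $V=U+1$ with probability $1-\theta$, and $V=U-1/\theta$ otherwise. Let $W=U'$ with probability $1-\theta$, and $W=U'+1/\theta$ otherwise. All draws are independent.

Condition on $U$ and $U'$. Three events each contribute $1+O(\theta)$ to the first-best:

- Neither valuation is an outlier. A trade requires $U'\le p\le1+U$.
- Only $V$ is an outlier. A trade requires $p\le U'$.
- Only $W$ is an outlier. A trade requires $p\ge1+U$.

The remaining event contributes $O(\theta)$. For every fixed $p$, almost surely at most one of the three requirements holds. So every price earns at most $1+O(\theta)$, while the first-best is $3+O(\theta)$. An affine map places the valuations in $[0,1]$ without changing the ratio, and we let $\theta\to0$. ∎
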